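# The Size of Winning Strategies in One-Counter Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman (2010) showed that one-counter parity games are won by one-counter strategies, whereas visibly one-counter games need not have visibly one-counter winning strategies. We determine the quantitative limits of both statements for games with $n$ states, $2\le d\le n$ priorities and counter steps of at most one. The winner always has a one-counter strategy with $O(n^2(d+1)^{n+1})$ states, and also a finite-state strategy that observes the counter of the game only up to the threshold $n(d+1)^n+1$. Both bounds are optimal up to a constant factor in the exponent. We construct games, at once realtime, visibly and blind, in which the threshold must be $d^{\Omega(n)}$ and every winning pushdown strategy, of any format, has size $d^{\Omega(n)}$.

## 1 Introduction

A reactive controller can be viewed as a strategy in an infinite game against its environment. If the game is presented by a machine, one would like the controller to be a machine of the same kind, and a small one.

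Walukiewicz [13] proved that pushdown parity games have pushdown winning strategies. For $n$ states and $d$ priorities, his strategies store predictions from a set of size $2^{nd}$. He also observed that exponential size is unavoidable, without determining the exponent. Fridman [8] asked which restrictions on the machine presenting the game can be imposed on the strategy as well. He answered this for six types of games. Two of his answers are the following.

**Theorem 1 (Fridman [8]).** *The winner of a deterministic one-counter parity game has a deterministic one-counter winning strategy. There is a visibly one-counter game whose winner has no visibly one-counter winning strategy.*

The first statement is proved with two-way alternating automata, which Serre [12] had used to solve these games in polynomial space. No size bound is given in [8], and the annotations in that construction alone range over $2^{\Omega(n^2d)}$ values. The example for the second statement is easily repaired: the strategy only has to recognize the counter value 2. This leaves two questions. How small can the strategies be made? Up to which value must a visibly strategy be able to read the counter?

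We show that the answer to both is $d^{\Theta(n)}$, for $2\le d\le n$ and counter steps of at most one. The lower bound uses games that belong to all six types of [8], and it holds against arbitrary deterministic pushdown strategies. So giving up the one-counter format can improve the worst case only by a constant factor in the exponent.

Earlier one-counter examples, built from cycles of prime length, give bounds below $2^n$ for related quantities [5, 9]. The winning region cannot yield more than $2^n$, since its period and preperiod are at most $2^n$ for any number of priorities. We know of no earlier lower bound for these strategies that grows with $d$, and of no earlier upper bound $d^{O(n)}$ for the one-counter format. Our games store permutations in the priorities themselves and force the winner to enumerate them.

Section 2 gives the definitions and the main result. Section 3 adapts two known tools, and Section 4 contains the proofs. We close with some remaining questions.

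## 2 Preliminaries and Main Result

We write $[k]=\{0,\dots,k-1\}$.

### One-Counter Games, Strategies

A *one-counter parity game* has a set $Q=Q_0\cup Q_1$ of $n$ states and a priority function $col\colon Q\to[d]$. A *configuration* is a pair $(q,h)\in V=Q\times\mathbb N$, and $h$ is its *height*. For $X\subseteq V$ let $X_h=\{q\mid (q,h)\in X\}$.

A transition carries a letter, changes the state, and changes the height by $-1$, $0$ or $1$. This is the normal form of [8]. The enabled transitions depend only on $q$ and on whether $h=0$. At least one is always enabled, and they carry distinct letters. A forced $\varepsilon$-transition can be mirrored by a strategy, so we treat it like any other move.

A play starts in $(q_{in},0)$, and Player $i$ moves at states in $Q_i$. Player 0 (she) wins if the least priority seen infinitely often is even. Otherwise Player 1 (he) wins. Parity games are positionally determined [7]. A *history* is a finite prefix of a play.

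For disjoint $U,T\subseteq V$, the game $\mathcal G(U,T)$ starts in $U$ and stops on leaving $U$. Player 0 wins it if it stops in $T$, or if it never stops and the parity condition holds.

A *pushdown strategy* is a deterministic pushdown automaton that reads the letters of the opponent and writes those of its player, at most one per transition. It may use $\varepsilon$-transitions and any stack alphabet. Its *size* is the sum of $1+|\gamma|$ over all transitions, where $\gamma$ is the word replacing the top symbol. A *one-counter strategy* has a single stack symbol besides $\bot$.

A *strategy with threshold $\theta$* is a finite automaton whose state determines its next move. After each move it updates its state from the letter played and from $\min(h,\theta)$, where $h$ is the new height in the game. This is the strategy version of the visibly counter automata of Bárány, Löding and Serre [1]. The visibly one-counter strategies of [8] have threshold 1.

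### Types of Games and Main Result

A game is *realtime* if it has no $\varepsilon$-transitions. It is *visibly* if the letters are divided into calls, returns and internal actions, which respectively increment, decrement and preserve the counter, and only returns can detect height 0. It is *blind* if every transition enabled at height 0 is also enabled at positive heights.

**Theorem 2.** *The winner of a one-counter parity game in normal form with $n$ states and $d$ priorities has*

1. *a one-counter winning strategy with at most $n^2(d+1)^{n+1}+n$ states, which makes one transition per move;*
2. *a winning strategy with threshold at most $n(d+1)^n+1$ and the same bound on the number of states.*

**Theorem 3.** *There are $\alpha>0$ and $n_0$ such that for all $n\ge n_0$ and $2\le d\le n$ the following holds. Some realtime, visibly and blind one-counter parity game with at most $n$ states, at most $d$ priorities and four letters is won by Player 0, but*

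1. *each of her winning pushdown strategies has size at least $d^{\alpha n}$;*
2. *she has no winning strategy with threshold below $d^{\alpha n}$, whatever its number of states.*

### Comparing Priorities

Order the priorities by their value for Player 0:
$$1\prec3\prec5\prec\dots\prec4\prec2\prec0.$$
The symbols $\le$ and $\min$ always refer to the usual order.

**Lemma 4.**

1. *The map $x\mapsto\min(c,x)$ is monotone for $\preceq$.*
2. *Let $c'_i\preceq c_i$ be priorities in $[d]$ for all $i$. If $\liminf c'_i$ is even, so is $\liminf c_i$.*

*Proof.* (1) The numbers $\ge c$ form a $\preceq$-interval with endpoint $c$. The map collapses this interval to $c$ and fixes everything else.

(2) Let $e=\liminf c'_i$. From some point on, $c_i$ is not an odd number below $e$. Infinitely often it is an even number at most $e$. ∎

## 3 Energy Parity Games and Unary Pushdown Automata

The upper bound uses the following result.

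**Theorem 5 (Chatterjee, Doyen [4, Lemma 3 and Theorem 1]).** *Consider a finite parity game with integer edge weights and an initial vertex. Suppose there is no $e$ for which Player 1 can both win the parity game and keep all partial sums of weights at least $-e$. Then Player 0 has a positional strategy under which every play satisfies her parity condition or has partial sums unbounded from below.*

One strategy works for all $e$ because there are only finitely many positional strategies. We use the theorem to bring a play down to a bounded height.

**Lemma 6.** *Suppose Player 0 wins $\mathcal G(Z,T)$ from all of $Z$, and the sequences $Z_h$, $T_h$ have period $p$ for $h\ge B_0$. Then she has a strategy $\tau$, depending only on the state and the height modulo $p$, with the following property. Every play of $\mathcal G(Z,T)$ that starts above height $B_0$ and follows $\tau$ reaches height $B_0$ inside $Z$ or is won by her.*

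*Proof.* Form a finite game on the pairs $(q,h\bmod p)$ with $(q,h)\in Z$ and $h>B_0$. Keep the transitions into $Z$, weighted by their change of height. Redirect those into $T$ to a sink with even priority and a loop of weight 0. By hypothesis Player 1 loses no transition and Player 0 keeps at least one at each of her vertices. Add an initial vertex of Player 1 with edges to all other vertices.

Suppose Player 1 could win this game while keeping the sums at least $-e$. Copying his strategy, he would win $\mathcal G(Z,T)$ from a configuration of $Z$ above height $B_0+e$, which is impossible. So Theorem 5 gives a positional strategy $\tau$. A play that stays above $B_0$ has sums bounded from below, and is therefore won by Player 0. ∎

The lower bound uses the fact that a small pushdown automaton with constant input writes few different factors. The idea comes from the translation of unary pushdown automata into straight-line programs [6] and from counting the factors of such programs [3]. We prove the version we need directly.

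**Lemma 7.** *Suppose a pushdown strategy of size $s$, started in any configuration with input $a^\omega$, writes an infinite word $w$. Then at most $s^2(\ell+1)$ words of length $\ell$ occur infinitely often in $w$.*

*Proof.* Each transition of the run is determined by the state and the top symbol. Let $h_t$ be the stack height at time $t$. Consider a factor of length $\ell$ written between times $t_1$ and $t_2$, and let $t$ be the first time of minimal height in $[t_1,t_2]$.

The part written after $t$ is determined by its length and by the state and top symbol at time $t$. There are at most $s$ such pairs.

If $t>t_1$, let $t'$ be the last time before $t$ with $h_{t'}\le h_t$. It exists for all sufficiently late occurrences, since the height reaches a new overall minimum only finitely often. We have $t'<t_1$, and the height exceeds $h_t$ strictly between $t'$ and $t$. So the run from $t'+1$ to $t$ is determined by the transition at $t'$ and by the position, in the word it pushes, that lands at height $h_t+1$. This leaves at most $s$ choices. The part of the factor written before $t$ is a suffix of the output of that run.

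Finally, there are $\ell+1$ ways to split the factor. ∎

## 4 Proof of Theorems

We begin with Theorem 2 and put $N=(d+1)^n$. We assume that the winner is Player 0. For Player 1, add one to all priorities and exchange the players. The proof only uses that the priorities lie in an interval of $d$ integers.

### Simple Strategies

A *$(p,k)$-strategy* has at most $k$ memory states. Its moves and memory updates depend only on the memory, the current state and the current height modulo $p$. We first show that, above some height, Player 0 needs only $(p,d)$-strategies with $p\le N$.

The induction on priorities follows Zielonka [14]. Bounding the period separately at each stage would cost a factor $2^n$ per priority. Instead we use that the sets produced at the different stages form a chain, and we bound their joint period.

**Definition 8.** A *frame of rank $c\le d$* consists of a chain $V=Y^0\supseteq Y^1\supseteq\dots\supseteq Y^c$ and a set $T$ disjoint from
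$$U=\{v\in Y^c\mid col(v)\ge c\}.$$
Its *profile* at height $h$ is $\lambda(h)=(Y^1_h,\dots,Y^c_h)$. We require that $\lambda(i)=\lambda(j)$ implies $T_i=T_j$ and $\lambda(i+1)=\lambda(j+1)$.

There are at most $(c+1)^n\le N$ profiles. Hence $\lambda$ is ultimately periodic, with least period $\pi\le N$.

A strategy for $\mathcal G(U,T)$ from a given configuration is *simple above $B$* if the following holds after every history consistent with it that ends in $U$ above height $B$. Until the game stops or height $B$ is reached, the strategy continues like some $(p,d-c)$-strategy, where $p\le N$ is a multiple of $\pi$. This $(p,d-c)$-strategy may depend on the history.

A strategy is *simple* if it is simple above some $B$. The bound $B$ can always be increased, and the continuation of a simple strategy after a history is again simple.

**Lemma 9.** *For every frame, Player 0 has a simple winning strategy from each configuration from which she wins $\mathcal G(U,T)$.*

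*Proof.* We use downward induction on $c$. For $c=d$ the set $U$ is empty.

Let $c<d$. Let $W\subseteq U$ be her winning region, and let $X\subseteq W$ be the set from which she has a simple winning strategy. Put $Z=W$ if $c$ is even and $Z=X$ if $c$ is odd. In both cases:

- (i) Player 0 wins $\mathcal G(Z,T)$ from all of $Z$.
- (ii) If $\lambda(i)=\lambda(j)$ and $Z_i=Z_j$, then $Z_{i+1}=Z_{j+1}$.

Statement (i) holds because continuations of (simple) winning strategies are (simple) winning strategies.

For (ii), note that $U$ and $T$ look the same from heights $i$ and $j$ upwards. Let $q\in Z_{i+1}$. From $(q,j+1)$, Player 0 copies her strategy from $(q,i+1)$ until the game stops or height $j$ is reached. If she reaches height $j$ inside $U$, she is in a state of $Z_i=Z_j$. She then switches to a fixed (simple) winning strategy from that configuration. Shifting heights preserves $(p,k)$-strategies, and only finitely many strategies are combined. So in the odd case the result is simple above any $B$ exceeding $j$ and their bounds. Thus $q\in Z_{j+1}$, and (ii) follows by symmetry.

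Define
$$
\begin{array}{lll}
Y^{c+1}=Z, & T'=T\cup\{v\in Z\mid col(v)=c\} & \text{if $c$ is even},\\
Y^{c+1}=U\setminus Z, & T'=T\cup Z & \text{if $c$ is odd}.
\end{array}
$$
The new profile $\lambda'(h)$ carries the same information as $(\lambda(h),Z_h)$. By (ii) we obtain a frame of rank $c+1$, with game $\mathcal G(U',T')$. Its period $\pi'\le N$ is a multiple of $\pi$. Choose $B_0$ such that $\lambda'$ has period $\pi'$ from $B_0$ on. Let $\tau$ be the strategy given by Lemma 6 for $Z$, $T$ and $\pi'$.

We use the following observation in both cases.

(∗) Suppose Player 0 follows a $(p,d-c-1)$-strategy with $\pi'\mid p$ above height $B_0$, and switches to $\tau$ on leaving $U'$. This is a $(p,d-c)$-strategy. Indeed, membership in $U'$ can be read from the state and the height modulo $p$, and $\tau$ needs one more memory state.

*Even $c$.* By (i), Player 0 wins $\mathcal G(U',T')$ from all of $U'$. By induction, fix a simple winning strategy for that game from each of the finitely many configurations of $U'$ of height at most $B_0$. Starting in $Z$, she repeatedly performs whichever of these actions applies:

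- Above height $B_0$, follow $\tau$ until height $B_0$ is reached.
- At height at most $B_0$ in $U'$, follow the fixed strategy until the play leaves $U'$.
- At height at most $B_0$ with priority $c$, play one move, staying in $Z\cup T$.

The play never leaves $Z$ except into $T$. If an action lasts forever, she wins. If infinitely many actions are completed, then $c$ is seen infinitely often. As $c$ is the least possible priority in $U$, she wins again.

By (∗), this strategy is simple above any $B$ exceeding $B_0$ and the bounds of the fixed strategies. Hence $X=W$.

*Odd $c$.* We claim that Player 0 wins $\mathcal G(U',T')$ from no $v\in U'$. Otherwise, by induction, she has a simple winning strategy for it from $v$. Let her follow that strategy. If the play enters $X$ above height $B_0$, she follows $\tau$ until height $B_0$. Once in $X$ at height at most $B_0$, she switches to one of finitely many simple winning strategies for $\mathcal G(U,T)$. The combined strategy wins $\mathcal G(U,T)$, and it is simple by (∗). So $v\in X$, contradicting $U'\cap X=\emptyset$.

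Also, from no $v\in U\setminus X$ can she force the next configuration into $X\cup T$. Otherwise one move followed by simple winning strategies would show $v\in X$.

Now Player 1 wins $\mathcal G(U,T)$ from all of $U\setminus X$. Inside $U'$ he follows a winning strategy for $\mathcal G(U',T')$, which exists by determinacy. At priority $c$ he avoids $X\cup T$. The play never enters $X\cup T$. If it is infinite, it either stays in $U'$ eventually or sees the odd priority $c$ infinitely often, and he wins in both cases. Hence $X=W$. ∎

### One-Counter and Threshold Strategies

From now on we use the frame of rank 0 with $U=V$, $T=\emptyset$ and $\pi=1$. Call a $(p,d)$-strategy with $p\le N$ *small*. Lemma 9 gives a winning strategy that behaves like small strategies above some height $B$. It gives no bound on $B$, which we supply next.

**Lemma 10.** *Player 0 has a winning strategy that is simple above some $b\le nN$.*

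*Proof.* An *excursion* from $(q,h+1)$ is a play that stops on first reaching height $h$. If it stops, its *outcome* is the pair of its last state and its least priority. A *claim* is a subset of $Q\times[d]$ that is upward closed for $\preceq$ in the second component. Claims are the upward closed versions of the predictions in [13], and there are exactly $N$ of them.

Let $F_b$ be the set of pairs $(q,R)$, with $R$ a claim, for which Player 0 has a strategy for excursions from $(q,1)$ such that:

- it is simple above $b$;
- its infinite excursions satisfy the parity condition;
- its finite excursions have outcomes in $R$.

The sets $F_b$ increase with $b$ and have at most $nN$ elements. So $F_b=F_{b+1}$ for some $b\le nN$.

Let $\sigma$ be winning and simple above $B>b$, and put $h=B-b-1$. It suffices to construct a winning strategy that is simple above $B-1$.

Player 0 maintains an auxiliary history consistent with $\sigma$, and copies $\sigma$ at heights at most $h$. Suppose the play moves from height $h$ to $(q,h+1)$. Let $R$ be the upward closure of the outcomes that $\sigma$ permits from there. Shifting heights by $h$ shows $(q,R)\in F_{b+1}=F_b$. She plays the excursion with a witness for $(q,R)\in F_b$, shifted up by $h$. If it ends with outcome $(q',c)$, she extends the auxiliary history by an excursion of $\sigma$ with an outcome $(q',c')$, where $c'\preceq c$.

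The new strategy is simple above $h+b=B-1$. A play with an infinite excursion is won by the choice of the witness. Every other play is won by Lemma 4(2), applied to corresponding pieces of the real and the auxiliary play. ∎

*Proof of Theorem 2.* Consider the following finite parity game. Up to height $b$ it is the original game. At $(q,b+1)$, Player 0 names a small strategy, with an initial memory state, all of whose infinite excursions from $(q,b+1)$ satisfy the parity condition. Player 1 then chooses an outcome $(q',c)$ of that strategy. The play passes through a vertex of priority $c$ to $(q',b)$. Other auxiliary vertices have priority $d-1$, and a player without a choice loses.

Player 0 wins this game by simulating the strategy of Lemma 10. So she wins it positionally. This fixes one move for each of her configurations of height at most $b$, and one small strategy for each entry $(q,b+1)$ that can be reached. Following these choices wins the original game.

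Up to height $b$, the implementation stores the configuration in its state. This takes $n(b+1)$ states. Above $b$ it stores the entry state, the current state, the memory of the small strategy and the height modulo its period. This takes at most $n^2dN$ states. The total is at most $n^2(d+1)N+n$.

It remains to detect the return to height $b$. For (1), the counter of the strategy holds $\max(0,h-b-1)$. For (2), threshold $b+1$ suffices. ∎

### Priority Circuits

We turn to Theorem 3. Let $\vee$ and $\wedge$ denote maximum and minimum for $\preceq$. A *priority circuit* consists of *registers* and an acyclic network of gates on top of them. The gates are binary $\vee$, binary $\wedge$, and *cuts* $x\mapsto\min(c,x)$ for constants $c$. Registers and gates are called *nodes*.

Each register $v$ has an initial value $init(v)$ and an input node. Its value at time $t+1$ is the value of that node at time $t$. One node $o$ is the output. The *word of the circuit* is $w\in\{0,1\}^\omega$, where $w(t)=1$ if and only if $o$ is even at time $t$.

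The values 0 and 1 are the top and bottom of $\preceq$, and serve as *true* and *false*. A circuit using only these two values has at most $2^m$ states on $m$ registers. We shall run through many more by storing permutations.

Fix $k\ge2$ and $r\ge1$, and put
$$m=rk,\qquad D=r(k-1),\qquad P=(k!)^r,\qquad \ell=2m(2m+1).$$
An *arrangement* is a matrix $(x_{i,j})_{i\in[r],j\in[k]}$ each of whose rows is a permutation of $0,2,\dots,2k-2$. In the *initial* arrangement, $x_{i,j}=2j$.

A *digit* is a number $u=jr+i\in[D]$, with row $i\in[r]$ and column $j=j(u)\in[k-1]$. It is *home* if $x_{i,j}=2j$. The rotation $\rho_u$ shifts the entries $x_{i,j},\dots,x_{i,k-1}$ cyclically to the left. The following procedure interleaves $r$ copies of Langdon's enumeration of permutations [10].

> *Next:* for $u=0,\dots,D-1$, apply $\rho_u$, and stop if $u$ is not home. If no stop occurs, report *overflow*.

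**Lemma 11.** *Starting from the initial arrangement, Next cycles through $P$ distinct arrangements. It overflows exactly at every $P$-th application.*

*Proof.* Restrict the loop to the digits below $u$, and put $P_u=\prod_{v<u}(k-j(v))$. We claim that, if these digits are home, then $P_u$ applications restore the arrangement and only the last one overflows.

This is trivial for $u=0$. Now add the digit $u$ and assume it is home as well. Each group of $P_u$ applications amounts to one rotation $\rho_u$, which keeps the smaller digits home. After $k-j(u)$ rotations the arrangement is restored, and $u$ is not home earlier. This proves the claim.

Finally $P_D=P$. The first $P$ arrangements are distinct because their distances to the next overflow differ. ∎

A circuit cannot turn a test on large priorities into a value in $\{0,1\}$. The result of a test can therefore steer only priorities at least as large as the one tested. We ordered the digits by columns so that *Next* respects this restriction.

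**Lemma 12.** *There is a priority circuit with $O(m)$ nodes, and with initial values and cut constants in $[2k-1]$, whose word splits into blocks $w_0w_1\cdots$ of length $\ell$ such that*

1. *$w_e=0^\ell$ for $e<P-1$, and every later block contains a 1;*
2. *$P$ different blocks occur infinitely often.*

*Proof.* **Clock.** Two rings of registers, of lengths $2m$ and $2m+1$, each circulate a single *true* among *false* values. They provide the signals $[t\equiv a\bmod 2m]$ and $[t\equiv a\bmod 2m+1]$ for all $a$. Two further rings provide the negations.

Call $t\bmod\ell$ the *phase*. A test for a given phase takes one gate, and so does its negation. If exactly one of several clock signals $\varphi_a$ is true, then $\bigvee_a(\varphi_a\wedge y_a)$ selects the corresponding value $y_a$. So we may define updates by cases on the phase.

**Updates.** The registers $x_{i,j}$ start with the initial arrangement. Three more registers start with $g=0$, $f=1$ and $z=1$. Registers keep their values except as follows, where $u=jr+i$ is a digit.

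- In phase $2u$, for all $j'\ge j$,
$$x_{i,j'}\leftarrow(g\wedge x_{i,j''})\vee(f\wedge x_{i,j'}),$$
where $j''=j'+1$ if $j'<k-1$, and $j''=j$ otherwise.
- In phase $2u+1$,
$$g\leftarrow g\wedge\min(2j+1,\,x_{i,j}),\qquad f\leftarrow f\vee\min\Big(2j+1,\bigvee_{j'>j}x_{i,j'}\Big).$$
- In phase $2D$, simultaneously, $z\leftarrow z\vee g$, $g\leftarrow0$ and $f\leftarrow1$.

For $j'<k-1$, all updates of $x_{i,j'}$ use the same expression. The clock signal enabling them is obtained from the one for $j'-1$ with a constant number of gates, and so is its negation. Each $x_{i,k-1}$ has $O(k)$ cases, and $g$ and $f$ have $O(D)$ cases. The disjunctions over suffixes of a row share $O(k)$ gates. So $O(m)$ nodes suffice.

**Correctness.** Say that $(g,f)$ is *open at $j$* if $g\succeq2j$ and $f\preceq2j+1$. Say that it is *closed at $j$* if $f\succeq2j$ and $g\preceq2j+1$. A pair open at $j$ is open at all larger indices. The numbers $y\ge2j$ are exactly those with $2j+1\preceq y\preceq2j$. Hence for $y,y'\ge2j$,
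$$
(g\wedge y)\vee(f\wedge y')=
\begin{cases}
y&\text{if $(g,f)$ is open at $j$},\\
y'&\text{if $(g,f)$ is closed at $j$}.
\end{cases}
\tag{1}
$$

We show that each block of $\ell$ time steps executes *Next* once. The invariant before phase $2u$ is that one of the following holds:

- (a) *Next* has not stopped, all digits below $u$ are home, and $(g,f)$ is open at $j(u)$.
- (b) *Next* stopped at some $v<u$, all digits below $v$ are home, and $(g,f)$ is closed at $j(v)$.

Here we put $j(D)=k-1$. For $u=0$ we have (a).

In case (a), with $u=jr+i$, the cells $j,\dots,k-1$ of row $i$ hold exactly the values $2j,2j+2,\dots,2k-2$. By (1), phase $2u$ performs $\rho_u$. If $u$ is then home, the two cuts of phase $2u+1$ yield $2j$ and $2j+1$, so the pair stays open. Otherwise they yield $2j+1$ and $2j$, so it becomes closed at $j$.

In case (b), all digits in columns below $j(v)$ are home. So in every row, the cells from column $j(v)$ on hold values at least $2j(v)$. By (1), phase $2u$ changes nothing. Phase $2u+1$ can only lower $g$ and raise $f$ in $\preceq$, so the pair stays closed.

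This proves the invariant. In phase $2D$, the value $g$ is even exactly if *Next* overflowed. By Lemma 11, $z$ first becomes even in block $P-1$, and then it stays even.

**Output.** With $O(m)$ further gates, define
$$y=\bigvee_{i\in[r],\,j'\in[k]}\big([t\equiv ik+j'\bmod 2m]\wedge x_{i,j'}\big),$$
$$o=z\wedge\bigvee_{j\in[k-1]}\big([t\equiv m+j\bmod 2m+1]\wedge\min(2j+1,y)\big).$$
Each triple $(i,j',j)$ is selected in exactly one phase. Its two residues differ, so that phase is at least $2m>2D$, after all updates of the block. In that phase, $o$ is even if and only if $z$ is even and $x_{i,j'}\le2j$. In all other phases $o$ is odd.

Thus the blocks before $w_{P-1}$ consist of zeros. From $w_{P-1}$ on, each block contains a 1 and determines the current arrangement. Lemma 11 completes the proof. ∎

### Blind Visibly One-Counter Games

We turn the circuit of Lemma 12 into a game in which the height plays the role of time. The letters are a call $+$, a return $-$, and two internal actions $\mathtt0$ and $\mathtt1$. Returns are disabled at height 0, and no other transition depends on the height. So the game will be realtime, visibly and blind. States have priority $2k$ unless stated otherwise, and the owner of a state with a single move is irrelevant.

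In the initial state $ask$, Player 0 announces a bit $a$ by an internal action and moves to $said_a$. There Player 1 may return to $ask$ with $+$ or $-$. He may also *challenge* the bit by an internal move to the state $o^{1-a}$.

For every node $v$ and $\beta\in\{0,1\}$ there is a state $v^\beta$.

- A $\vee$-gate $v^\beta$ belongs to Player $\beta$, and a $\wedge$-gate to Player $1-\beta$. The owner moves internally to $v'^\beta$ for an input $v'$ of $v$.
- A cut with constant $c$ has priority $c+\beta$. It moves internally to $v'^\beta$ for its input $v'$.
- A register $v^\beta$ belongs to Player 0. She may move with $-$ to $v'^\beta$ for its input $v'$, or internally to $test_v^\beta$.
- At $test_v^\beta$, Player 1 may move with $-$ to a sink of priority 1, which has an internal loop, or internally to $end_v^\beta$.
- The state $end_v^\beta$ has priority $init(v)+\beta$ and moves internally to $ask$.

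The game has $O(m)$ states, priorities in $[2k+1]$, and no dead ends.

Call Player 0 *honest* if she plays $-$ at every register of positive height. If she is not, Player 1 wins by moving to the sink. If she is, every challenge ends in $(ask,0)$. A bit announced at height $t$ is *correct* if it equals $w(t)$.

**Lemma 13.** *Let Player 0 be honest. If a correct bit is challenged, she can force the least priority of the challenge to be even. If an incorrect bit is challenged, Player 1 can force it to be odd.*

*Proof.* Let $x$ be the value of the node $v$ at time $t$. Let $\mu$ be the least priority seen from $(v^\beta,t)$ until the return to $ask$. We claim that Player $\beta$ can force $\mu-\beta\succeq x$, and that the other player can force $\mu-\beta\preceq x$.

We use induction on $t$ and on the depth of $v$. At a register with $t=0$, the moves are forced and $\mu=init(v)+\beta$. At a register with $t>0$, the play passes to its input at height $t-1$. At $\vee$- and $\wedge$-gates, the owner chooses the best input. At a cut, Lemma 4(1) applies. The priority $2k$ has no effect, since $init(v)+\beta<2k$ for all registers.

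Now take $v=o$. The bit $1-\beta$ is correct exactly if $x+\beta$ is even. Every value $\preceq$-above an even value is even, and every value $\preceq$-below an odd value is odd. So if $x$ is even, Player $\beta$ can force $\mu\equiv\beta\pmod 2$. If $x$ is odd, Player $1-\beta$ can force $\mu\equiv1-\beta\pmod 2$. This is the assertion. ∎

**Lemma 14.** *Player 0 wins the game. Each of her winning strategies has a consistent history ending in $(ask,0)$ after which it announces only correct bits, as long as Player 1 does not challenge.*

*Proof.* She wins by announcing correct bits and using Lemma 13. With finitely many challenges, eventually only the priority $2k$ is seen. With infinitely many, each has an even least priority.

Suppose a winning strategy has no such history. Then after every visit to $(ask,0)$, Player 1 can obtain an incorrect bit and challenge it. Either he reaches the sink, or there are infinitely many challenges, each with an odd least priority. He wins in both cases, a contradiction. ∎

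*Proof of Theorem 3.* We first derive both bounds in terms of $P$ and $\ell$.

(1) Take a winning pushdown strategy of size $s$ and the history given by Lemma 14. From there, on input $+^\omega$, the strategy writes $w$. Lemmas 7 and 12 give
$$s\ge\sqrt{P/(\ell+1)}.\tag{2}$$

(2) Take a winning strategy with threshold $\theta$, and suppose $\theta\le(P-3)\ell$. After the history of Lemma 14, let Player 1 play $+$ repeatedly. Above height $\theta$, the state of the strategy at one visit to $ask$ determines its state at the next. So there are $H,\Delta\ge P\ell$ such that the states at heights $H$ and $H+\Delta$ coincide.

From each of these two points, let Player 1 play $-$ repeatedly. The strategy cannot distinguish the two plays while both heights are at least $\theta$. Hence $w(h)=w(h+\Delta)$ for $\theta\le h\le H$. The $2\ell$ zeros of $w_{P-3}w_{P-2}$ therefore occur again, starting at a position at least $P\ell$. There they cover a whole block, contradicting Lemma 12. Thus
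$$\theta>(P-3)\ell.\tag{3}$$

It remains to choose $k$ and $r$. Let $C\ge2$ be a constant such that the game has at most $Cm$ states. For $d\ge5$ and $n\ge2C$, put
$$k=\min\big(\lfloor (d-1)/2\rfloor,\lfloor n/C\rfloor\big),\qquad r=\lfloor n/(Ck)\rfloor.$$
The game then has at most $n$ states and at most $d$ priorities. Moreover $k\ge\max(2,d/(2C))$ and $m\ge n/(2C)$. Since $k!\ge k^{k/2}$, we get
$$P\ge k^{n/(4C)}=d^{\Omega(n)}.$$
As $\ell=O(n^2)$, the bounds (2) and (3) prove the theorem for $d\ge5$.

For $2\le d\le4$, take $k=2$ and the same formula for $r$. The only cut is then $\min(1,\cdot)$. This map commutes with all gates and fixes the values of $o$. So we may replace the initial values 2 by 1 without changing $w$. The circuit becomes Boolean, and its cuts become identities.

Give priority 0 to all states except the sink. Let $end_v^\beta$ loop if $init(v)+\beta$ is even, and move to the sink otherwise. A challenge is now the usual evaluation game of a Boolean circuit, and Player 0 wins it exactly if the bit was correct. So Lemma 14 holds with the initial history, and (2) and (3) follow as before with $P=2^{\Omega(n)}$. ∎

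## 5 Conclusion

For one-counter parity games in normal form with $n$ states and $2\le d\le n$ priorities, the worst-case number of states of a winning one-counter strategy is $d^{\Theta(n)}$. So is the threshold up to which a finite-state strategy has to observe the counter. The lower bound holds in games of all six types of [8], and neither more stack symbols nor $\varepsilon$-transitions in the strategy avoid it. For $d=n$ the bound is $2^{\Theta(n\log n)}$, although winning regions are recognized by automata of size $2^{O(n)}$ for any number of priorities [2, 11].

We have not determined the constant in the exponent. Our upper bound also uses memory during excursions, so it does not show that a *positional* winning strategy of period $d^{O(n)}$ exists. Finally, we have treated the ordinary parity condition only, and make no claim about the stair parity games of [8].
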